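# On Convergence and Collapse in the Electromagnetism-like Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Birbil, Fang and Sheu states that their modified electromagnetism-like method (EM) converges with probability one if its population keeps full rank. We show that full rank is neither sufficient nor necessary, and we identify what replaces it. For any Borel objective and any population of at least two points, almost every run either is dense in the feasible box or collapses toward coordinate or diagonal hyperplanes, provided that the limit set of its best points is interior and contains no segment. We then consider continuous objectives whose low level sets have zero length on every line, with an initial value below all boundary values. The time to reach an ε-optimal point has an exponential tail in two cases. The first is the unchanged method in any dimension, with two generic initial points, distinct side lengths and a reversal probability close to one. The second allows any box, population size and reversal probability, but adds an arbitrarily small deterministic shift. Finally, on a thin rectangle and with a small reversal probability, the unchanged three-point method fails to minimize $\|x\|^2$ with positive probability, although it keeps full rank.

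**Key words:** stochastic search method, population-based algorithm, convergence with probability one, premature convergence, controllability

## 1. Introduction

Many stochastic methods for global optimization build their search directions from the differences between the points of a population. Such a method can explore only while these differences remain rich enough. We study this question for the problem

$$\min f(x)\quad\text{s.t.}\quad x\in S=\prod_{k=1}^n[l_k,u_k],\qquad l_k<u_k. \tag{1}$$

The electromagnetism-like method of Birbil and Fang [2] moves $m$ points by forces of attraction and repulsion. Birbil, Fang and Sheu [3] added a *perturbed point*, whose component forces are randomly rescaled and are reversed with probability $\nu$. Their Theorem 1 asserts convergence with probability one to the ε-optimal set, provided that this set contains a ball, $m\ge n+1$, and the population always has full rank. The method has since been developed further (see, e.g., [11]), and the theorem is quoted in applications as a guarantee [9]. We know of no stronger result for this algorithm.

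The general convergence theorems of Rudolph [12] and of Choi et al. [4] require a uniform lower bound on the probability of entering a target set in one iteration. In [4] this bound is enforced by adding noise of full support. Lemma 1 of [3] claims such a bound for EM itself. However, full rank gives no lower bound on the angles between the component forces. We shall see that the theorem of [3] is false as stated, so an improvement must also be a correction.

Our results are as follows.

* We describe a small family of invariant hyperplanes, called *traps*. If the limit set of the best points is interior and contains no segment, collapse toward a trap is almost surely the only way to fail (Theorem 1). This holds for every Borel $f$, every $n$, every $m\ge2$ and every $\nu\in(0,1)$. No rank condition is used.
* Under Assumption (A) of Section 4.1, the number of iterations spent away from the traps before success has an exponential tail (Theorem 2). The assumption covers real-analytic objectives whenever an initial point is better than all boundary points.
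* Under (A), the hitting time itself has an exponential tail once an arbitrarily small shift is added (Theorem 3). The same holds for the unchanged method with two generic initial points, if the side lengths are distinct and $\nu$ is close to one (Theorem 4). Neither theorem assumes anything about the trajectory.
* Collapse does occur under all the hypotheses of [3], for $f(x)=\|x\|^2$ on a thin rectangle with $m=3$ and small $\nu$ (Theorem 5).

Stagnation at non-optimal points has been studied for particle swarms [6, 10] and for differential evolution [7]. The idea of a small forced step when a swarm degenerates is taken from Schmitt and Wanka [13], who use it to obtain local optima. Studying a Markov chain through a deterministic control system is also an established technique [5, 8], as are Lyapunov functions that blow up near an invariant set [1]. The main new ingredient here is Lemma 1. It shows that attraction to and repulsion from a *single* point give control of all $n$ coordinates.

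Section 2 recalls the method. Section 3 introduces the traps and the shift. Section 4 contains the theorems and their proofs, and Section 5 concludes.

## 2. Review of the Modified EM

A population is $\mathbf x=(x^1,\dots,x^m)\in S^m$, with $m\ge2$. Let $b$ be the index of a best point, and let $p\ne b$ be the index of a point farthest from $x^b$. We write $L_k=u_k-l_k$ and denote the center of $S$ by $\bar x$.

### 2.1. Calculation of the forces

The charges and the component forces are

$$q^i=\exp\left[-n\frac{f(x^i)-f(x^b)}{\sum_j(f(x^j)-f(x^b))}\right]\in[e^{-n},1],\qquad F^i_j=\pm q^iq^j\frac{x^j-x^i}{\|x^j-x^i\|^2},$$

with the plus sign exactly when $f(x^j)<f(x^i)$. The total forces are

$$F^i=\sum_{j\ne i}F^i_j\quad(i\ne p),\qquad F^p=\sum_{j\ne p}\xi_jF^p_j .$$

The $\xi_j$ are independent and uniform on $(-\nu,0)\cup(\nu,1)$, where $0<\nu<1$. This is Algorithm 4 of [3]. A negative $\xi_j$ is called a *reversal*.

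### 2.2. Movement of the points

For a unit vector $\theta$, put $\Delta_k(x,\theta)=\theta_k(u_k-x_k)$ if $\theta_k>0$, and $\Delta_k(x,\theta)=\theta_k(x_k-l_k)$ otherwise. Equivalently,

$$\Delta_k(x,\theta)=\tfrac12L_k\theta_k-|\theta_k|(x_k-\bar x_k). \tag{2}$$

The best point stays in place. Every other point is updated by

$$x^i\leftarrow x^i+\lambda_i\Delta(x^i,\theta^i),\qquad\theta^i=F^i/\|F^i\|,$$

with independent $\lambda_i$ uniform on $(0,1)$. By *EM* we mean the repetition of these steps, which is Algorithm 5 of [3].

We settle the degenerate cases as follows. Ties in the choice of $b$ and $p$ go to the smallest index. Coincident points exert no force on each other, and a point with zero total force does not move. All charges equal one if all objective values agree.

## 3. Collapse and a Small Modification

### 3.1. Premature convergence

A *trap* is either a coordinate hyperplane $\{x_k=\text{const}\}$ or the zero set of a form

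$$\phi(x)=(x_j-\bar x_j)-\sigma(x_k-\bar x_k),\qquad j<k,\quad L_j=L_k,\quad\sigma=\pm1. \tag{3}$$

Traps of the second kind are called *mirrors*. A box with distinct side lengths has no mirrors. Only finitely many traps pass through any given point. Traps have the following property.

**(T)** *Let $x\in S$ lie in a trap $H$. If $\theta$ is parallel to $H$, then so is $\Delta(x,\theta)$. For $x\in\operatorname{int}S$ the converse also holds.*

This is clear for coordinate hyperplanes. On a mirror, (2) gives

$$\Delta_j-\sigma\Delta_k=G(\theta_j)-G(\sigma\theta_k),\qquad G(s)=\tfrac12L_js-|s|(x_j-\bar x_j),$$

and $G$ is strictly increasing when $x$ is interior.

By (T), a population contained in a trap never leaves it. We measure the distance from this situation by

$$w(\mathbf x)=\min\Big\{\min_k\max_{i,j}|x^i_k-x^j_k|,\ \min_\phi\max_i|\phi(x^i)|\Big\},$$

where the second term is omitted if there are no mirrors. The function $w$ is continuous and vanishes exactly on populations contained in a trap. The condition $w>0$ is much weaker than full affine rank: two generic points satisfy it in every dimension.

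### 3.2. EM with a shift

The following variant is used only in Theorem 3. Fix any $0<\delta\le\min_kL_k/(4n)$.

**ALGORITHM 1.** One iteration of shifted EM

1. Toss a fair coin.
2. If it shows heads and $w(\mathbf x)<\delta$, then for $k=1,\dots,n$ replace $x^p_k$ by the nearest value in $[l_k,u_k]$ such that $|x^p_k-x^b_k|\ge\delta$ and $|\phi(x^p)|\ge\delta$ for all forms (3) whose larger index is $k$. In a tie, take the smaller value.
3. Perform one iteration of EM on the resulting population.

In Step 2, each coordinate must avoid at most $2n-1$ open intervals of length $2\delta$. The shift therefore exists, changes each coordinate by at most $4n\delta$, and produces $w\ge\delta$.

## 4. Convergence Results

### 4.1. Notation and assumptions

Throughout, $f:S\to\mathbb R$ is Borel and $f^*=\inf_Sf$ is finite. The populations $Y_0,Y_1,\dots$ form a Markov chain with natural filtration $(\mathcal F_t)$. For $\varepsilon>0$, let

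$$B^*_\varepsilon=\{x\in S:f(x)\le f^*+\varepsilon\},\qquad T_\varepsilon=\inf\{t:Y_t\text{ has a point in }B^*_\varepsilon\}.$$

The best value never increases. Hence convergence to $B^*_\varepsilon$ in the sense of [3] is the event $T_\varepsilon<\infty$. A *segment* always has positive length.

Theorems 2–4 use the following assumption.

**(A)** *The function $f$ is continuous, and the best initial value is at most a number $c_0<\min_{\partial S}f$. For every $c\le c_0$, the set $\{f=c\}$ meets each line in a set of length zero.*

The last requirement is automatic if $f$ is strictly convex. It is also automatic if $f$ is real-analytic near $S$, because $f-c$ is then analytic on each chord of $S$ and nonzero at its ends.

### 4.2. Steering with one other point

For $x\ne a$, a *move of $x$ relative to $a$* is a replacement

$$x\leftarrow x+\lambda\Delta\Big(x,\pm\frac{a-x}{\|a-x\|}\Big),\qquad\lambda\in[0,1].$$

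The move is *inward* for the plus sign and *outward* for the minus sign.

**LEMMA 1.** *Let $a,x\in\operatorname{int}S$ lie in no common trap. Let $x'\in\operatorname{int}S$ satisfy $x'_k\ne a_k$ for all $k$. Then finitely many moves relative to $a$ take $x$ to $x'$.*

*Proof.* Reflect and permute the coordinates so that

$$r_k:=a_k-l_k\le\bar r_k:=u_k-a_k,\qquad r_1\le\dots\le r_n .$$

Put $y=x-a$ and $v_k=|y_k|$. Let $\rho_k=r_k$ if $y_k\ge0$ and $\rho_k=\bar r_k$ otherwise, and put $R_k=\rho_k+v_k$. With $s=\lambda/\|y\|$, the inward and outward moves are, respectively,

$$y_k\leftarrow y_k(1-sR_k),\qquad y_k\leftarrow y_k\big(1+s(L_k-R_k)\big),\qquad0\le s\le1/\|y\|. \tag{4}$$

Let $M=1+2\max_kL_k/r_1$. Fix $0<\eta\le r_1/2$ so small that any two unequal numbers among the $r_k,\bar r_k$ differ by more than $2M\eta$. When $\|y\|\le\eta$, every $s\in[0,2/r_1]$ is allowed, and such a move multiplies each $v_k$ by at most $M$.

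*Step 1. We can reach a point where $\|y\|<\eta M^{-2n}$ and the $v_k$ are positive and distinct.*

Let $s_0=1/(2\operatorname{diam}S)$. Inward moves with $s\in[s_0/2,s_0]$ contract $y$ geometrically. A segment starting outside a hyperplane meets it at most once, so these moves can be chosen to avoid all traps through $a$.

Suppose that then $v_i=v_j$ for some $i\ne j$. By (4), an arbitrarily short move separates these two numbers unless $R_i=R_j$ and $L_i=L_j$. In that case also $\rho_i=\rho_j$. The identities

$$\operatorname{sgn}(y_k)(a_k-\bar x_k)=\rho_k-L_k/2,\qquad\operatorname{sgn}(y_k)(x_k-\bar x_k)=R_k-L_k/2$$

would then put $a$ and $x$ in a common mirror, which is excluded. Sufficiently short moves create no new equalities, so we can remove the equalities one at a time.

*Step 2. We can reach every sufficiently small $y$ with positive coordinates.*

We first construct $2n$ inward moves that annihilate $y_1,\dots,y_n$ in this order. Suppose that $y_1=\dots=y_{k-1}=0$ and that $v_k,\dots,v_n$ are positive and distinct. By the choice of $\eta$, the numbers $R_k,\dots,R_n$ are distinct.

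Make an inward move with a small parameter $\tau$. It changes $R_j$ into $R_j(\tau)=R_j(1-\tau v_j)$. Then make the inward move with $s=1/R_k(\tau)$. Coordinate $k$ becomes zero, and each coordinate $j>k$ has absolute value $|P_j(\tau)|/R_k(\tau)$, where

$$P_j(\tau)=v_j(1-\tau R_j)\big(R_k(\tau)-R_j(\tau)\big),\qquad P_j(0)\ne0 .$$

We claim that the polynomials $P_j^2$, $j>k$, are distinct. Let $i,j>k$ with $R_j<R_i$, and evaluate at $\tau=1/R_j$. There $P_j=0$ and $1-\tau R_i\neq0$. If $\rho_k\ne\rho_i$, then

$$|R_k(\tau)-R_i(\tau)|\ge|\rho_k-\rho_i|-2M\eta>0 .$$

If $\rho_k=\rho_i$, then

$$R_k(\tau)-R_i(\tau)=(v_k-v_i)\Big(1-\frac{R_i+v_k}{R_j}\Big)\ne0 .$$

So $P_i(1/R_j)\ne0$, which proves the claim. A suitable small $\tau>0$ therefore leaves $v_{k+1},\dots,v_n$ positive and distinct, and the construction continues.

Now let $\zeta\in[0,\zeta_0]^n$ with $\zeta_0$ small. Keep all the parameters $\tau$, but adjust the $k$th annihilating move to $s=(1-\zeta_k/y_k)/R_k$, so that it produces $y_k=\zeta_k$. The trajectory depends continuously on $\zeta$.

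Each later move multiplies coordinate $k$ by $1-s(r_k+y_k)$. At $\zeta=0$ this factor is positive, because either $s$ is small or $1/s=R_j(\tau)>r_j\ge r_k$ for some $j>k$. The final point therefore has coordinates $\zeta_kG_k(\zeta)$, where the $G_k$ are continuous and positive on $[0,\zeta_0]^n$. For a sufficiently small positive vector $y'$, the map $\zeta\mapsto(y'_k/G_k(\zeta))_k$ sends this cube into itself. By Brouwer's theorem it has a fixed point, which gives a trajectory ending at $y'$.

*Step 3. We can reach every sufficiently small $y$ with nonzero coordinates.*

Let $Q_k$ be this assertion restricted to vectors with $y_1,\dots,y_k>0$. Step 2 is $Q_n$. We show that $Q_k$ implies $Q_{k-1}$.

Choose $\kappa>0$ so small that $Q_k$ applies to all vectors with $\max_j|y_j|\le2\kappa$, that $2\kappa\sqrt n\le\eta$, and that $r_j>r_k$ implies $r_j>r_k+\kappa$. Consider the inward move with $s=1/(r_k+\kappa)$, one coordinate at a time.

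* If $r_j<r_k$, every small positive value has a small positive preimage.
* If $r_j=r_k$, the map is $y_j\mapsto sy_j(\kappa-y_j)$ for $y_j>0$. Every small value of either sign has a preimage in $(0,2\kappa)$.
* If $r_j>r_k$, the map is continuous, fixes zero and reverses signs near zero. Every small nonzero value has a small nonzero preimage.

Thus every sufficiently small target in $Q_{k-1}$ has a preimage covered by $Q_k$. By induction, $Q_0$ holds.

*Step 4. We can reach $x'$.*

The outward move with $s=s_0$ preserves signs and acts on $v_k$ by

$$v\mapsto v\big(1+s_0(L_k-\rho_k-v)\big).$$

Each $v\in(0,L_k-\rho_k)$ has a preimage in $(0,v)$, and successive preimages tend to zero. Hence $x'-a$ is an iterated image of arbitrarily small vectors with nonzero coordinates. Step 3 completes the proof. □

### 4.3. Convergence proof

Lemma 1 does not apply directly to EM, because the best point and the perturbed point may change at every iteration. The next lemma deals with this.

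**LEMMA 2.** *Let $K\subset\operatorname{int}S$ be nonempty, compact and free of segments. Let $A\subset S$ be nonempty and relatively open, and let $\delta>0$. Let $\sigma_N$ be the first time at which either some point lies in $A$ or the best point is at distance greater than $1/N$ from $K$. Then there is an integer $N\geq1$ such that*

$$P_{\mathbf x}\{\sigma_N\le N\}\ge1/N\qquad\text{whenever }w(\mathbf x)\ge\delta. \tag{5}$$

*Proof.* Call a population *favorable* if the inequality in (5) holds, for some $N$, on a neighborhood of it. The inequality persists when $N$ increases. Let $Z$ be the set of populations that are not favorable. By compactness, it suffices to show that $w=0$ on $Z$.

*Step 1. Moves that stay in $Z$.*

For each $\mathbf x\in Z$, fix a sequence $\mathbf x_r\to\mathbf x$ with $P_{\mathbf x_r}\{\sigma_r\le r\}<1/r$. Pass to a subsequence on which $b$ and $p$ are constant, and call $p$ the *mover* of $\mathbf x$. Since $\sigma_r>0$ when the chain starts at $\mathbf x_r$, we have $x^b\in K$, and no point of $\mathbf x$ lies in $A$.

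Suppose that, along a further subsequence, the ratio $\|F^p_j\|/\max_i\|F^p_i\|$ is bounded away from zero and $F^p_j/\|F^p_j\|\to e$. We claim that replacing $x^p$ by

$$x^p+\lambda\Delta(x^p,\pm e),\qquad\lambda\in[0,1], \tag{6}$$

gives a population $\mathbf x'\in Z$.

Let $U$ be a neighborhood of $\mathbf x'$. Require $\xi_j\in(\nu,1)$ or $\xi_j\in(-\nu,-\nu/2)$, according to the sign in (6). Require also that the other $\xi_i$ be near zero, that $\lambda_p$ be near $\lambda$, and that the other $\lambda_i$ be near zero. Since $\Delta$ is continuous, this shows that $P_{\mathbf x_r}\{Y_1\in U\}\ge c>0$ for large $r$ in the subsequence. If $\mathbf x'$ were favorable, with neighborhood $U$ and integer $N$, we would get $P_{\mathbf x_r}\{\sigma_r\le r\}\ge c/N$ for such $r$. This contradiction proves the claim.

We use the claim in two ways.

(a) If $w(\mathbf x)>0$, choose $j$ to maximize $\|F^p_j\|$ along a subsequence. By (2), $\Delta(x^p,e)-\Delta(x^p,-e)=(L_ke_k)_k\ne0$. So the mover can slide along some segment while the population stays in $Z$.

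(b) If $x^p$ differs from all other points, then all the $\|F^p_j\|$ are bounded above and away from zero. So every move of $x^p$ relative to any other point stays in $Z$.

*Step 2. A point that never moves.*

Suppose that $Z\cap\{w>0\}$ is nonempty. Let $Z_0$ consist of its elements that minimize

$$\#\{i:x^i\in K\}+\#\{i<j:x^i=x^j\}.$$

For $\mathbf x\in Z_0$, the mover lies outside $K$ and differs from all other points. Otherwise, since $K$ contains no segment, a short slide as in (a) would lower this count and keep $w>0$.

Hence (b) applies on $Z_0$. A move of the mover relative to another point stays in $Z_0$ if it ends outside $K$, avoids the other points and keeps $w>0$.

Start from any $\mathbf x\in Z_0$ and put $a=x^b\in K$. Along a sequence of such moves, the point at $a$ is never the mover.

*Step 3. A contradiction.*

Let $J(x)\le\infty$ be the least number of moves relative to $a$ that take $x$ into $A$. By continuity of the moves, the sets $\{J\le k\}$ are relatively open. At the current population in $Z_0$, act as follows.

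If $J(x^p)<\infty$, then $J(x^p)\geq1$, and a whole segment of available positions has a smaller value of $J$. Some subsegment avoids $K$. Only finitely many of its points coincide with another member of the population. Likewise, only finitely many give $w=0$: a trap containing all the other members passes through $a$ and does not contain the present $x^p$. We can therefore lower $J(x^p)$ and stay in $Z_0$.

If $J(x^p)=\infty$, Lemma 1 shows that $x^p$ lies on $\partial S$ or in a trap through $a$. If $x^p\in\partial S$, a short move toward $a$ makes it interior. If $x^p$ is interior and lies in a trap $H$ through $a$, then some $x^j$ lies outside $H$, and by (T) a short move toward $x^j$ leaves $H$. Either move, if short enough, stays in $Z_0$. It also lowers the number of sets containing $x^p$ among $\partial S$ and the traps through $a$.

This procedure continues forever in $Z_0$, so some index is the mover infinitely often. For that index the second case occurs only finitely often. Afterwards each of its moves lowers the nonnegative integer $J$, which is impossible. □

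**THEOREM 1.** *Let $f$ be Borel and bounded below, and let $n\ge1$, $m\ge2$ and $\nu\in(0,1)$. From any initial population, with probability one, EM has at least one of the following properties.*

1. *The generated points are dense in $S$. In particular, $T_\varepsilon<\infty$ whenever $B^*_\varepsilon$ contains a ball.*
2. *The population collapses, that is, $w(Y_t)\to0$.*
3. *The set of limit points of the sequence of best points meets $\partial S$ or contains a segment.*

*Proof.* Fix $A$ and $\delta$ as in Lemma 2. Let $\mathcal K$ be the family of all sets $K$ allowed there, and let $N(K)$ be the corresponding integer. The family $\mathcal K$ is separable in the Hausdorff metric. Hence there are $K_1,K_2,\ldots\in\mathcal K$ such that every $K\in\mathcal K$ is within distance $1/(2N(K_j))$ of some $K_j$.

Fix $j$ and put $N=N(K_j)$. Apply (5) and the conditional Borel–Cantelli lemma along each residue class modulo $N$. Almost surely, if $w(Y_t)\ge\delta$ infinitely often, then infinitely often either $A$ is visited or the best point is farther than $1/N$ from $K_j$. This holds for all $j$ simultaneously.

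If property 3 fails, the limit set belongs to $\mathcal K$. For some $j$, the best point then eventually stays within $1/N(K_j)$ of $K_j$. Thus $A$ is visited if $w(Y_t)\ge\delta$ infinitely often. Let $A$ run through a countable base and $\delta$ through $1,\frac12,\frac13,\dots$. We conclude that property 1 holds almost surely when properties 2 and 3 fail. □

Under (A), the third alternative disappears and the result becomes quantitative.

**THEOREM 2.** *Assume (A). Let $m\ge2$, $\nu\in(0,1)$ and $\varepsilon,\delta>0$. There are $C<\infty$ and $\vartheta<1$, independent of the initial population, such that EM satisfies*

$$P\big\{\#\{t<T_\varepsilon:w(Y_t)\ge\delta\}>k\big\}\le C\vartheta^k\qquad(k\ge0).$$

*Consequently, almost surely, the best value tends to $f^*$ or $w(Y_t)\to0$.*

*Proof.* If $c_0\le f^*+\varepsilon$, then $T_\varepsilon=0$. Otherwise, for each $c\in[f^*+\varepsilon,c_0]$, apply Lemma 2 with $K=\{f=c\}$ and $A=\{f<f^*+\varepsilon/2\}$. Let $N_c$ be the resulting integer. By compactness, there is $\gamma_c\in(0,\varepsilon/4)$ such that $|f(x)-c|\le2\gamma_c$ implies $\operatorname{dist}(x,K)\le1/N_c$.

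Suppose that the best value starts within $\gamma_c$ of $c$. It cannot increase, so at time $\sigma_{N_c}$ it is below $c-2\gamma_c$. A finite cover of $[f^*+\varepsilon,c_0]$ now gives $N$ and $\gamma>0$ with the following property.

**(P)** *If $w\ge\delta$ and the best value lies in $[f^*+\varepsilon,c_0]$, then with probability at least $1/N$ that value drops by at least $\gamma$ within $N$ iterations.*

Begin a trial of $N$ iterations whenever $t<T_\varepsilon$, $w(Y_t)\ge\delta$ and no trial is in progress. Each trial produces such a drop with conditional probability at least $1/N$. At most $(c_0-f^*)/\gamma$ drops can occur. The number of trials is therefore dominated by a negative binomial variable. Each trial covers at most $N$ of the times being counted, which proves the bound. For the last assertion, let $\varepsilon$ and $\delta$ tend to zero along sequences. □

### 4.4. Convergence with probability one

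We now rule out collapse in two settings.

**THEOREM 3.** *Assume (A). Let $m\ge2$, $\nu\in(0,1)$, $0<\delta\le\min_kL_k/(4n)$ and $\varepsilon>0$. There are $C<\infty$ and $\vartheta<1$, independent of the initial population, such that shifted EM satisfies $P\{T_\varepsilon>t\}\le C\vartheta^t$. In particular, its best value tends to $f^*$ with probability one.*

*Proof.* Take $N$ and $\gamma$ from (P), and divide time into blocks of $N$ iterations. With probability $2^{-N}$, the first coin of a block shows heads and all the others show tails. The block then consists of $N$ ordinary EM iterations started from a population with $w\ge\delta$. A shift never increases the best value. So each block, with conditional probability at least $2^{-N}/N$, reaches $B^*_\varepsilon$ or lowers the best value by $\gamma$. We conclude as in Theorem 2. □

For the unchanged method, note that (A) provides a number $\rho\in(0,\frac12]$ with

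$$\{f\le c_0\}\subset\prod_k[l_k+\rho L_k,\ u_k-\rho L_k]. \tag{7}$$

**THEOREM 4.** *Assume (A) and (7). Let $m=2$, let $L_1,\dots,L_n$ be distinct, and let $1-\rho/20\le\nu<1$. Suppose that the initial points $x^1,x^2$ are interior, differ in every coordinate and have different objective values. For each $\varepsilon>0$ there are $C<\infty$ and $\vartheta<1$, independent of these points, such that EM satisfies*

$$P\{T_\varepsilon>t\}\le C\vartheta^t\sum_{k=1}^n\left(\frac{L_k}{|x^1_k-x^2_k|}\right)^{1/2}.$$

*In particular, in every dimension, the best value tends to $f^*$ with probability one.*

*Proof.* Almost surely the three conditions on the points persist. For the third, use the level set condition in (A). Thus every iteration is a move (4) relative to the best point, and it is outward with probability $\nu$.

Put $y=x^p-x^b$ and $W_k=(L_k/|y_k|)^{1/2}$. Exchanging the roles of the two points does not change $W_k$. For $\lambda$ uniform on $(0,1)$, we have

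$$E|1-\lambda s|^{-1/2}\le1+\tfrac32\min(s,1)\qquad(s\ge0).$$

Indeed, the expectation equals $2/(1+\sqrt{1-s})\le1+s$ for $s\le1$, and $2(1+\sqrt{s-1})/s\le1+\sqrt2$ for $s>1$. Also,

$$E(1+\lambda s)^{-1/2}=\frac2{1+\sqrt{1+s}},$$

which decreases in $s$ and is at most $1-s/5$ for $0\le s\le1/4$.

Suppose that $|y_k|\le\rho L_k/2$. Then $R_k\le L_k$, and $L_k-R_k\ge\rho L_k/2$ by (7). With $a=\min(L_k/\|y\|,1)$, one iteration multiplies $W_k$ in expectation by at most

$$(1-\nu)\Big(1+\frac{3a}2\Big)+\nu\Big(1-\frac{\rho a}{10}\Big)\le1-\frac{\rho a}{50}\le\beta:=1-\frac{\rho\min_jL_j}{50\operatorname{diam}S}.$$

If $|y_k|>\rho L_k/2$, the expected new value of $W_k$ is at most $\frac52(2/\rho)^{1/2}$. Hence $W=\sum_kW_k\ge1$ satisfies

$$E[W(Y_{t+1})\mid\mathcal F_t]\le\beta W(Y_t)+B$$

for a constant $B$.

Put $\beta_1=(1+\beta)/2$, $M=B/(\beta_1-\beta)$ and $I_t=\#\{s<t:W(Y_s)\le M\}$. Then $W(Y_t)\beta_1^{-(t-I_t)}(1+B)^{-I_t}$ is a supermartingale. Markov's inequality gives

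$$P\{I_t\le\alpha t\}\le W(Y_0)\big(\beta_1^{1-\alpha}(1+B)^\alpha\big)^t,$$

and the base is less than one for small $\alpha>0$.

There are no mirrors, so $W\le M$ implies $w\ge\min_kL_k/M^2$. Theorem 2 therefore gives an exponential bound for $P\{T_\varepsilon>t,\ I_t>\alpha t\}$. Adding the two bounds proves the theorem. □

### 4.5. Full rank does not prevent collapse

The collapse alternative cannot be removed from Theorems 1 and 2.

**THEOREM 5.** *Let $n=2$, $m=3$, $S=[-1,1]\times[-h,h]$ and $f(x)=\|x\|^2$. Let $h>0$ be sufficiently small and let $0<\nu\le h^4$. Start EM from independent uniform points. Almost surely, the three points are affinely independent at every iteration. Nevertheless, with positive probability, $w(Y_t)\to0$ exponentially fast and every generated point has $f\ge h^8/16$.*

All the assumptions of [3] hold in this example, whether rank is understood in the linear or the affine sense. Theorem 1 of [3] therefore fails for $0<\varepsilon<h^8/16$.

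*Proof.* Call a population *generic* if its points are interior, are not collinear and have distinct values. Almost surely this holds initially and persists. Indeed, the two component forces on a point are linearly independent, so each moving point is uniform on a segment. The signed area of the new triangle is a polynomial in the step lengths that is nonzero at the origin. Ties have probability zero by strict convexity. We consider only generic populations from now on.

Put $\eta=h^4$ and $\ell=\log(1/h)$. The constants $C$ and those implied by $O(\cdot)$ are absolute. Write $x^j=(z^j,y^j)$, and label the non-best points $1,2$. Define

$$r_j=|z^j-z^b|,\qquad d=|z^1-z^2|,\qquad g=\min(r_1,r_2,d)\le1,$$

$$e_j=y^j-y^b,\qquad V=e_1^2+e_2^2,\qquad\alpha_j=e_j^2/V .$$

Let $D$ be the largest difference between two heights. Then $D^2/2\le V\le2D^2$.

Call the population *flat* if $\|x^b\|\le\eta$, all heights lie in $[-\eta,\eta]$, and $D\le g^2$. In a flat population, every line through two of the points has absolute slope at most $D/g\le\sqrt D\le2h^2$. We shall show that $\log V$ has negative drift while the population is flat.

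*Step 1. One iteration from a flat population.*

Let $i$ be the index other than $b$ and $p$, so that $r_i\le r_p+D$. Call a population *one-sided* if $z^1$ and $z^2$ lie on the same side of $z^b$. Call it *ordered* if it is flat and $x^p$ is its worst point.

A flat one-sided population is ordered. To see this, note that $d>D$, so we may assume $z^b<z^i<z^p$. From $f(x^i)>f(x^b)$ we get $z^i+z^b\ge-2\eta D/g\ge-2\eta g$. Hence $z^p+z^i\ge g$, and

$$f(x^p)-f(x^i)\ge g^2-2\eta D>0 .$$

A flat population that is not ordered thus has its non-best points on opposite sides of $z^b$, with $\|x^p\|\le\|x^i\|$. This implies

$$|z^1+z^2-2z^b|=|r_p-r_i|\le3\eta. \tag{8}$$

Consider the horizontal forces on $x^i$. In the one-sided case both point toward $z^b$. Otherwise the force from $x^p$ is at most $(1+2\eta)r_i/d\le2/3$ times the force from $x^b$ in magnitude. In both cases $x^i$ moves toward $z^b$, and

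$$|\theta^i_y|\le5D/g. \tag{9}$$

Its new abscissa is therefore uniform on an interval that starts at $z^i$, extends at least $1/2$ beyond $z^b$, and has length in $[\frac12,2]$. If the population is ordered and there is no reversal, the same statements hold for $x^p$, conditionally on its force.

In general, $|\theta^p_y|\le\kappa D/g$, where $\kappa=(|H_1|+|H_2|)/|H_1+H_2|$ and $H_1,H_2$ are the two perturbed horizontal forces. For $s>1$, the event $\kappa>s$ confines $|H_1/H_2|$ between $(s-1)/(s+1)$ and its reciprocal. Since the $|\xi_j|$ are independent and uniform on $(0,1)$,

$$P\{\kappa>s\}\le1-\Big(\frac{s-1}{s+1}\Big)^2\le\frac4s. \tag{10}$$

Next we show that, from any flat population,

$$P\{g(Y_1)\le s\}\le Cs\qquad(s>0). \tag{11}$$

The new $z^i$ has density at most $2$ and is independent of the new $z^p$. This settles the two gaps involving $i$. Given $\theta^p$, the new $z^p$ is uniform on an interval with one end at distance $r_p$ from $z^b$. It therefore falls within $s$ of $z^b$ with probability at most $2s/r_p$, which suffices if $r_p\ge1/4$. If $r_p<1/4$ and $|\theta^p_z|\ge1/2$, the interval has length at least $1/3$, which also suffices. Finally, $|\theta^p_z|<1/2$ forces $\kappa>1/(2g)$. By (10), this case contributes at most $8g\cdot2s/g$. This proves (11).

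A change of the best point forces $g(Y_1)\le2\eta$. By (11), (8), the density bound for $z^i$ and $\nu\le\eta$, each of the following *exceptional events* has probability $O(\eta)$:

* a reversal occurs;
* the best point changes;
* $Y_1$ is flat but not ordered.

*Step 2. The one-step drift.*

Let $X=\max\{-1,\log(V(Y_1)/V(Y_0))\}$. Put $\psi(\mathbf x)=E_{\mathbf x}X$ if $\mathbf x$ is flat, and $\psi(\mathbf x)=-1$ otherwise.

From a flat population, each height changes by at most $2h(5+\kappa)D/g$. Together with (10), this gives

$$E_{\mathbf x}X^2\le C\log^2(4/g). \tag{12}$$

By the Cauchy–Schwarz inequality, the exceptional events contribute at most $Ch^2\log(4/g)$ to $\psi$. For an ordered population, (9) then yields

$$\psi\le2\log(1+Ch/g)+Ch^2\log(4/g). \tag{13}$$

For an ordered population with $g\ge h$, we claim the sharper bound

$$\psi\le\Psi:=-h\Big(\frac{\alpha_1}{r_1}+\frac{\alpha_2}{r_2}\Big)+h\,\frac{(\alpha_{\rm near}-\alpha_{\rm far})^+}{d}\,1_{\text{one-sided}}+\frac{Ch}{\sqrt{dr_1}}+\frac{Ch^2}{g^2}. \tag{14}$$

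Here "near" and "far" denote the indices with the smaller and the larger $r_j$.

Let $\delta_j$ be the change in $y^j$. Outside the exceptional events,

$$X\le\sum_j(2e_j\delta_j+\delta_j^2)/V .$$

The right-hand side is bounded by an absolute constant whenever there is no reversal. In that case $U_j:=F^j_y/|F^j_z|=O(D/g)$ and $\delta_j=\lambda_j(h+O(\eta))U_j$. Writing $E'$ for expectation given no reversal, we obtain

$$\psi\le\frac hV\,E'[e_iU_i+e_pU_p]+\frac{Ch^2}{g^2}. \tag{15}$$

Absorb the charges and the factors $1+\text{slope}^2$ into numbers $q,q'\in[\frac19,2]$. Then

$$U_i=\frac{-e_i/r_i^2+q(e_i-e_p)/d^2}{1/r_i\pm q/d},\qquad U_p=\frac{-\xi_be_p/r_p^2+\xi_iq'(e_i-e_p)/d^2}{\xi_b/r_p+\xi_iq'/d}.$$

The plus sign belongs to the one-sided case, where $r_p=r_i+d$. With the minus sign, $d\ge r_p$ and the denominator is at least $1/(3r_i)$. In both cases,

$$U_i=-\frac{e_i}{r_i}+\frac{e_i-e_p}d+O(D/r_p).$$

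The quantity $U_p$ is a convex combination of $-e_p/r_p$ and $(e_i-e_p)/d$. The weight of the first term is at most $(\xi_bd/(\xi_iq'r_p))^{1/2}$, whose mean under $E'$ is $O(\sqrt{d/r_p})$. Since $d\le3r_p$ and $r_1\le2r_p$, it follows that

$$E'[e_iU_i+e_pU_p]=-\frac{e_i^2}{r_i}-\frac{e_p^2}{r_p}+\frac{e_i^2-e_p^2}d+O\Big(\frac V{\sqrt{dr_1}}\Big).$$

If the population is not one-sided, then $d\ge r_1$ and the third term is absorbed by the error. Substitution in (15) proves (14).

Note that $-1\le\Psi\le C$ whenever $g\ge h$. Hence $\psi\le\Psi$ also holds for non-flat populations with $g\ge h$.

*Step 3. Averaging the drift.*

Equations (11)–(13) and the Cauchy–Schwarz inequality give

$$E_{\mathbf x}\psi(Y_1)\le Ch\ell\qquad\text{for every flat }\mathbf x. \tag{16}$$

Now let $\mathbf x$ be ordered with $g\ge\sqrt h$. Use primes for quantities at time one, computed with the labels of time zero. In $E_{\mathbf x}\psi(Y_1)$, the exceptional events contribute at most $Ch^2$. By (11) and (13), the remaining part of $\{g'<h\}$ contributes at most $Ch$. Consequently,

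$$E_{\mathbf x}\psi(Y_1)\le E'[\Psi'1_{g'\ge h}]+Ch .$$

Condition on the forces, with no reversal. The two new abscissas, measured from $z^b$, are independent and uniform on intervals of lengths $\Lambda_1,\Lambda_2\in[\frac12,2]$. Each interval contains $[-\frac12,\sqrt h]$ or $[-\sqrt h,\frac12]$. Put $\Lambda=\max(\Lambda_1,\Lambda_2)$.

By (9), $\alpha_j'=\alpha_j+O(\sqrt h)$. Replacing $\alpha'_j$ by $\alpha_j$ in $\Psi'$ therefore costs $O(h^{3/2}\ell)$ in expectation. We now estimate the terms of (14).

* Integration over both sides of $z^b$ gives
$$E[1_{g'\ge h}/r'_j]\ge\frac{1-Ch}{\Lambda_j}\Big(\log\frac1{2h}+\log\frac1{\sqrt h}\Big)\ge\frac{3\ell}{2\Lambda}-C .$$
Since $\alpha_1+\alpha_2=1$, the first term has mean at most $-3h\ell/(2\Lambda)+Ch$.
* The second term is nonzero for at most one ordering of $r'_1$ and $r'_2$. Given the abscissa with the shorter interval, the other abscissa must then lie on one prescribed side of it. The mean is at most $(h/\Lambda)\int_h^2ds/s\le h\ell/\Lambda+Ch$.
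* The last two terms have mean $O(h)$ on $\{g'\ge h\}$, because the joint density is bounded.

Since $\Lambda\le2$, for small $h$ we obtain

$$E_{\mathbf x}\psi(Y_1)\le-h\ell/4+Ch\le-h\ell/5. \tag{17}$$

Let $\tau$ be the first time at which the population is not flat. Put $X_t=\max\{-1,\log(V(Y_{t+1})/V(Y_t))\}$ for $t<\tau$, and $X_t=-1$ for $t\ge\tau$.

From a flat population, with probability at least $1-C\sqrt h$, the next population is either non-flat or ordered with $g\ge\sqrt h$. Thus (16) and (17) give, for small $h$ and all $t$,

$$E[X_{t+2}\mid\mathcal F_t]\le-2\gamma,\qquad\gamma:=h\ell/12. \tag{18}$$

*Step 4. The population can stay flat forever.*

Start from a flat population with $g\ge1/4$. By (11) and (12), $EX_t^2\le C$ for all $t$. The variables $X_t-E[X_t\mid\mathcal F_{t-2}]$, $t\ge2$, are martingale differences along each residue class modulo $3$. Kolmogorov's maximal inequality on dyadic blocks and (18) give, for large $B$,

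$$P\Big\{\sum_{s<t}X_s>B-\gamma t\text{ for some }t\Big\}\le C\sum_{k\ge0}\frac{2^k}{(B+\gamma2^k)^2}.$$

Fix $B=B(h)$ so that this is at most $1/4$. Outside this event,

$$D(Y_t)\le\bar D_t:=2D(Y_0)e^{(B-\gamma t)/2}\qquad\text{for all }t\le\tau .$$

By (11), the probability that $g(Y_t)^2<\bar D_t$ for some $1\le t\le\tau$ is at most $C\sum_t\bar D_t^{1/2}$.

Now take the initial points in small neighborhoods of $(0,\eta/2)$, $(\frac13,\eta/2)$ and $(\frac23,\eta/2)$, of radius at most $\eta/8$. If the radius is small enough, the population is flat with $g\ge1/4$, and

$$C\sum_t\bar D_t^{1/2}\le\tfrac14,\qquad\sum_t\bar D_t\le\eta/8 .$$

With probability at least $1/2$, we then have $D(Y_t)\le\bar D_t\le g(Y_t)^2$ for all $1\le t\le\tau$.

The best point at time $t-1$ is still present at time $t$. So the height of the best point changes by at most $D(Y_t)$ at that iteration. On the event just described, all heights up to time $\tau$ therefore lie in $[\eta/4,3\eta/4]$. Moreover, $\|x^b\|$ never increases. If $\tau$ were finite, $Y_\tau$ would be flat, a contradiction.

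Hence $\tau=\infty$, $w(Y_t)\le\bar D_t$ for all $t$, and $f\ge\eta^2/16$ at every generated point. Uniform initialization falls in the chosen neighborhoods with positive probability. □

### 4.6. Computational considerations

Theorems 3 and 4 imply that the expected number of iterations needed to reach $B^*_\varepsilon$ is finite. Their constants come from compactness, so they do not show how this number grows with $n$ or $1/\varepsilon$.

Computing $w$ takes $O(mn^2)$ operations, or $O(mn)$ if the side lengths are distinct, and requires no function evaluations. Under (A), Theorem 2 shows that $w$ is the quantity to monitor. Theorem 5 shows that monitoring the rank is not enough.

## 5. Conclusion

We have replaced the rank condition in the convergence theory of EM by a condition on an explicit family of invariant hyperplanes. When the limit set of the best points is interior and contains no segment, collapse toward these hyperplanes is almost surely the only obstacle to global convergence. Collapse can occur at full rank, even for a strictly convex quadratic. Under (A), an arbitrarily small shift gives an exponential tail for the hitting time. So does the unchanged method with two generic points, when the side lengths are distinct and reversals are sufficiently frequent.

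Our positive results do not cover runs whose best points approach the boundary, and our counterexample uses a thin box and a small $\nu$. It remains open to determine all boxes and parameters for which collapse has probability zero, and to find explicit constants in the tail bounds.
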